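# Minimax Relative Error Bounds for NMF of Low-Rank Matrices and Near-Optimal Lifts of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the relative error of nonnegative matrix factorization (NMF) decreases with the number $K$ of factors when nothing is assumed about the nonnegative data matrix except its rank $r\ge3$. Clustering the columns into circular cones gives an error of order $K^{-1/(r-1)}$, and classical polytope approximation gives $K^{-2/(r-2)}$. We prove the bound $O_r\big((\log K/K)^{4/(r-2)}\big)$ for matrices of every size. Minimax lower bounds match it up to logarithmic factors, in the nuclear norm for all factorizations and in the Frobenius norm for all factorizations whose product has rank at most $r$. The underlying geometric theorem is that every convex body in $\mathbb R^d$ can be approximated to accuracy $\epsilon$ by a projection of a polyhedron with $O_d\big(\epsilon^{-(d-1)/4}\log(1/\epsilon)\big)$ facets. This halves the exponent in Dudley's theorem, and the new exponent is optimal in every dimension.

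## I. Introduction

In NMF, a data matrix $\mathbf V\in\mathbb R_+^{F\times N}$ is approximated by a product $\mathbf{WH}$ with $\mathbf W\in\mathbb R_+^{F\times K}$ and $\mathbf H\in\mathbb R_+^{K\times N}$. Minimizing the error is NP-hard [2], [3], so it is useful to know in advance what error a given $K$ can achieve.

Liu and Tan [1, Theorem 4] gave a bound of this kind. If the columns of $\mathbf V$ lie in $K$ circular cones of angle $\alpha$, then one rank-one NMF per cone achieves relative Frobenius error at most $\sin\alpha$. They also asked for minimax lower bounds against which relative error guarantees could be judged [1, Section VII-B].

Their theorem applies even to data without clusters. If $\mathbf V$ has rank $r$, its columns can be covered by $K$ cones of angle $O(K^{-1/(r-1)})$. The relative error of NMF therefore tends to zero at a rate that depends only on $r$. This paper asks for the best such rate.

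### A. Main Contributions

*1) Relative error bounds:* Every nonnegative matrix of rank $r\ge 3$ has a factorization with $K$ factors in which each column has relative error $O_r((\log K/K)^{4/(r-2)})$ (Theorem 7). The product $\mathbf{WH}$ has rank at most $r$. For fixed $r$, it can be computed with polynomially many arithmetic operations.

The exponent $4/(r-2)$ is optimal in two senses (Theorem 8). It cannot be improved in the nuclear norm. It also cannot be improved in the Frobenius norm when $\operatorname{rank}(\mathbf{WH})\le r$, a class that includes every method whose basis vectors lie in the span of the data. For the Frobenius norm with no restriction on $\operatorname{rank}(\mathbf{WH})$, we do not determine the exponent. We show that it lies between $4/(r-2)$ and $4/(r-2)+1/2$.

*2) Lifts and exact factorizations:* Every convex body in $\mathbb R^d$ can be described to accuracy $\epsilon$ by $O_d(\epsilon^{-(d-1)/4}\log(1/\epsilon))$ linear inequalities if auxiliary variables are allowed (Theorem 6). No smoothness, curvature or symmetry is required, and the exponent is optimal (Corollary 9). We also determine, up to logarithmic factors, the largest nonnegative rank of a column-stochastic matrix of given rank and dynamic range (Theorem 10).

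*3) Techniques:* We cluster both the columns and the rows greedily. Each row cluster can be factorized with a constant number of terms, except on the few columns where its entries are small. Hashing lets all the clusters share one pool of factors for these exceptional columns. The main difficulty is to bound the total number of exceptions for an arbitrary convex body, which may have flat pieces and corners at every scale. We obtain this bound from an $L^2$ inequality for the Laplace transform between dual cones.

### B. Related Work

*1) Error bounds for NMF:* Arora et al. [4] compute an approximate NMF when a good one is promised to exist. Fawzi and Parrilo [5] give lower bounds on the approximate nonnegative rank of a given matrix. Our bounds concern the worst matrix of a given rank.

*2) Polytope approximation and extension complexity:* Dudley [6] and Bronshtein and Ivanov [7] approximate any convex body in $\mathbb R^d$ by a polytope with $O_d(\epsilon^{-(d-1)/2})$ facets or vertices, which is optimal for the ball. Through the correspondence between nonnegative factorizations and nested polytopes [8], [9], this gives the NMF rate $K^{-2/(r-2)}$.

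Projections were known to help in special cases. Ben-Tal and Nemirovski [10] need only $O_d(\log(1/\epsilon))$ inequalities for the ball. Shitov [11] proved that every $n$-gon has extension complexity $O(n^{2/3})$, which gives $O(\epsilon^{-1/3})$ for planar bodies. For general bodies in dimension $d\ge3$, we know of no earlier exponent below Dudley's.

The closest work is that of Kwan, Sauermann and Zhao [12]. They proved that the extension complexity is at most of order the square root of the number of vertices for random polytopes in a ball or on a sphere, and for polygons inscribed in a circle. The idea of sharing factors among distant patches of the boundary comes from their paper, which builds on [11]. Their patches use the geometry of the sphere, which our Lemmas 4 and 5 replace.

Our lower bound adapts the rounding and counting argument of Rothvoß [13], which was applied to points on a parabola in [14]. Our clusters are a conic form of Macbeath regions, a standard tool in polytope approximation [15]. Lemma 5 is a form of superimposed coding [16]. Lemma 2 is classical on the half-line [17], and we claim no novelty for it.

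### C. Notations

Throughout, $r\ge3$ and $d=r-1$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $r$. Logarithms are natural, and $[q]=\{1,\dots,q\}$. The columns of $\mathbf V$ are $v_1,\dots,v_N$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\|f\|_2$ is the $L^2$ norm of a function. The nonnegative rank $\operatorname{rank}_+(\mathbf V)$ is the least $K$ for which an exact NMF exists.

## II. Problem Formulation

We first define the quantities to be bounded. We then describe the clustering method and prove the lemmas used in the main theorems.

### A. Minimax Relative Errors and Lifts

Define
$$
\mathcal R_{\rm F}(r,K):=\sup_{\mathbf V}\ \inf_{\mathbf W,\mathbf H\ge0}\frac{\|\mathbf V-\mathbf{WH}\|_{\rm F}}{\|\mathbf V\|_{\rm F}} .
$$
The supremum is over nonnegative matrices of rank $r$ and of any size, and the inner dimension of $\mathbf{WH}$ is $K$. Let $\mathcal R_{\rm F}^{\circ}(r,K)$ be the same quantity under the constraint $\operatorname{rank}(\mathbf{WH})\le r$. Let $\mathcal R_*(r,K)$ be the unconstrained quantity with the nuclear norm in both numerator and denominator.

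**Definition 1.** The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least $K$ such that $Q$ is an affine image of a polyhedron defined by $K$ linear inequalities and any number of linear equations.

**Definition 2.** A convex body $P\subset\mathbb R^d$ is *centered* if $\Delta\subseteq P\subseteq-d\Delta$ for some simplex $\Delta$ with barycenter $0$.

Every convex body has a centered translate. Take a simplex $\Delta\subseteq P$ of maximum volume and move its barycenter to $0$. By maximality, each point of $P$ has all its barycentric coordinates at most $1$, and these inequalities define $-d\Delta$.

### B. Greedy Clustering in a Cone

Fix a centered body $P$. Our statements about $P$ are invariant under invertible linear maps, so we may take $\Delta$ to be a fixed regular simplex. Then $P$ and its polar $P^\circ$ both have volume $\lesssim1$.

Identify $p\in\mathbb R^d$ with $(1,p)\in\mathbb R^r$, and let $\mathcal C$ be the cone generated by $P$. The dual cone $\mathcal C^*$ is generated by $-P^\circ$. Its elements are the affine functions that are nonnegative on $P$, and we write $y(x)=\langle x,y\rangle$. The vector $e=(1,0)$ is interior to both cones. In $\mathcal C^*$ it is the constant function $1$.

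The following definitions, and Lemmas 1 and 3, apply equally to $\mathcal C^*$. Write $x\preceq x'$ if $x'-x\in\mathcal C$, and let $[x,x']=\{z:x\preceq z\preceq x'\}$. The *height* and *depth* of $x\in\mathcal C$ are
$$
\operatorname{ht}(x)=\langle x,e\rangle,\qquad \operatorname{dep}(x)=\max\{t:te\preceq x\}.
$$
Both are positively homogeneous and monotone for $\preceq$, and $\operatorname{dep}(x+te)=\operatorname{dep}(x)+t$. For $x\in\mathcal C$ and $y\in\mathcal C^*$,
$$
\langle x,y\rangle\ge\operatorname{dep}(x)\operatorname{ht}(y),\qquad \langle x,y\rangle\ge\operatorname{ht}(x)\operatorname{dep}(y).\tag{1}
$$
We also have
$$
\operatorname{vol}\{x\in\mathcal C:\operatorname{ht}(x)\le a,\ \operatorname{dep}(x)\le b\}\lesssim a^db.\tag{2}
$$
Indeed, the last $d$ coordinates of such a point lie in $aP$. Once they are fixed, the first coordinate lies in an interval of length $b$.

**Definition 3.** The *cell* of an interior point $x$ of $\mathcal C$ is $[x,2x]$. A set of interior points is *separated* if their cells are pairwise disjoint.

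> **Algorithm 1: Greedy clustering in a cone**
>
> **Input:** A set $S$ of interior points of the cone.
> **Output:** A maximal separated set $X\subseteq S$ of centers, and a center for each point of $S$.
>
> 1. Set $X=\emptyset$.
> 2. While some point of $S$ has a cell disjoint from the cells of all points of $X$, add it to $X$.
> 3. Assign each point of $S$ to a center whose cell meets its own.

Lemma 3 will show that the algorithm terminates on all the sets to which we apply it.

**Lemma 1.** *A point assigned to the center $x$ lies in $[\frac12x,2x]$. This interval is contained in the convex hull of at most $9^r$ points of $[\frac14x,\frac94x]$.*

*Proof:* If $z\in[x,2x]\cap[x',2x']$, then $x\preceq z\preceq2x'$ and $x'\preceq z\preceq2x$. This proves the first claim.

The set $\mathcal B=[-x,x]$ is the unit ball of a norm. Let $\mathcal N$ be a maximal set of extreme points of $\mathcal B$ with pairwise distances greater than $1/4$ in this norm. Comparing volumes gives $|\mathcal N|\le9^r$. Maximality gives $\mathcal B\subseteq\operatorname{conv}\mathcal N+\frac14\mathcal B$, and comparing support functions gives $\frac34\mathcal B\subseteq\operatorname{conv}\mathcal N$. Since $[\frac12x,2x]=\frac54x+\frac34\mathcal B$, the points of $\frac54x+\mathcal N$ have the required properties. ∎

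### C. Counting and Isolating Small Entries

**Lemma 2 (Laplace transform between dual cones).** *Let $f,g\ge0$ be bounded measurable functions with compact supports in $\mathcal C$ and $\mathcal C^*$, respectively. For every $s>0$,*
$$
\iint f(x)g(y)\exp(-\langle x,y\rangle/s)\,dx\,dy\le(2\pi s)^{r/2}\|f\|_2\|g\|_2 .
$$

The proof is in Appendix A. We use the lemma first to control the volumes of cells and then to count small entries. For a finite separated set $X$, put
$$
f_X:=\sum_{x\in X}\frac{\mathbb 1_{[x,2x]}}{\operatorname{vol}[x,2x]},\qquad\text{so that}\qquad \|f_X\|_2^2=\sum_{x\in X}\frac1{\operatorname{vol}[x,2x]} .
$$

**Lemma 3.** *Let $X$ be separated. Suppose its points have height in $[1,2]$ and depth at least $t>0$. Then $|X|\lesssim t^{-d}$ and $\|f_X\|_2^2\lesssim t^{-d}$.*

*Proof:* It suffices to treat finite $X$. For $x\in X$, let $D_x=\{y\in\mathcal C^*:\langle x,y\rangle\le1\}$. The polar of the symmetric convex body $\operatorname{conv}(D_x\cup-D_x)$ is
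$$
\{z:|\langle z,y\rangle|\le\langle x,y\rangle\text{ for all }y\in\mathcal C^*\}=[-x,x],
$$
which has volume $2^r\operatorname{vol}[x,2x]$.

We use two standard facts. By John's theorem [18], the volumes of a symmetric convex body in $\mathbb R^r$ and of its polar have product $\gtrsim1$. By the Rogers–Shephard inequality [19], $\operatorname{vol}(D-D)\le\binom{2r}{r}\operatorname{vol}D$ for every convex body $D\subset\mathbb R^r$. Since $0\in D_x$, we have $\operatorname{conv}(D_x\cup-D_x)\subseteq D_x-D_x$. Hence
$$
\operatorname{vol}D_x\gtrsim1/\operatorname{vol}[x,2x].\tag{3}
$$

Let $g$ be the indicator of $\{y\in\mathcal C^*:\operatorname{ht}(y)\le1/t,\ \operatorname{dep}(y)\le1\}$. This set contains every $D_x$ by (1), and $\|g\|_2^2\lesssim t^{-d}$ by (2) for $\mathcal C^*$. If $x'\in[x,2x]$ and $y\in D_x$, then $\langle x',y\rangle\le2$. Thus (3) and Lemma 2 give
$$
\|f_X\|_2^2\lesssim\sum_{x\in X}\operatorname{vol}D_x\lesssim\iint f_X(x')g(y)\exp(-\langle x',y\rangle)\,dx'dy\lesssim\|f_X\|_2\,t^{-d/2}.
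$$
This proves the second bound. The first follows because each cell has volume $\lesssim1$ by (2). ∎

The next lemma is the key estimate. Its bound does not depend on the scale $\delta$.

**Lemma 4.** *Let $0<\eta,\delta\le1$. Let $X\subset\mathcal C$ be separated, with all points of height $1$ and depth $\eta$. Let $Y\subset\mathcal C^*$ be separated, with all points of height in $[1,2]$ and depth at least $\delta$. Then*
$$
\big|\{(x,y)\in X\times Y:\langle x,y\rangle\le135\,\delta\}\big|\lesssim\eta^{-(d-1)/2}.
$$

*Proof:* Let $J=\lceil\delta/\eta\rceil$, and let $\bar f$ be the average of the translates of $f_X$ by $2j\eta e$ for $j=0,\dots,J-1$. The support of $f_X$ has depths in $[\eta,2\eta]$, so these translates have disjoint supports. By Lemma 3,
$$
\|\bar f\|_2^2=\|f_X\|_2^2/J\lesssim\eta^{1-d}/\delta,\qquad\|f_Y\|_2^2\lesssim\delta^{-d}.
$$

Suppose $\langle x,y\rangle\le135\delta$. If $x'$ lies in one of the translated cells of $x$, and $y'$ lies in the cell of $y$, then
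$$
\langle x',y'\rangle\le\langle2x+2\delta e,2y\rangle\le548\,\delta .
$$
Apply Lemma 2 to $\bar f$ and $f_Y$ with $s=548\delta$. Each pair being counted contributes at least $\exp(-1)$ to the integral. The number of pairs is therefore
$$
\lesssim\delta^{(d+1)/2}\cdot\eta^{(1-d)/2}\delta^{-1/2}\cdot\delta^{-d/2}=\eta^{-(d-1)/2}.\qquad∎
$$

The last lemma supplies the shared factors. It is proved in Appendix B.

**Lemma 5.** *Let $S_1,\dots,S_A$ be subsets of a finite set $X$, each of size at most $B$, where $A,B\ge1$ are integers. There is a pool of at most $4B\lceil8\log(2AB)\rceil$ functions $X\to\{0,1\}$ with the following property. For each $a$ there are nonnegative combinations $\phi_{a,x}$, $x\in S_a$, of pool functions such that*
$$
\phi_{a,x}(x')=\mathbb 1\{x=x'\}\ \text{ for }x'\in S_a,\qquad\sum_{x\in S_a}\phi_{a,x}\le2\ \text{ on }X.\tag{4}
$$

## III. Upper Bounds

We first prove the geometric theorem and then deduce the relative error bound for NMF.

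**Theorem 6.** *Let $P\subset\mathbb R^d$ be a centered convex body, and let $0<\epsilon\le1/2$. There are a finite set $X\subset P$ and functions $g_1,\dots,g_K:X\to\mathbb R_+$, with*
$$
K\lesssim\epsilon^{-(d-1)/4}\log(1/\epsilon),\tag{5}
$$
*such that:*

*(a) $(1-\epsilon)P\subseteq\operatorname{conv}X$;*

*(b) every affine function that is nonnegative on $P$ agrees on $X$ with a nonnegative combination of $g_1,\dots,g_K$.*

*Consequently, there is a polytope $Q$ with $(1-\epsilon)P\subseteq Q\subseteq P$ and $\operatorname{xc}(Q)\le K$.*

*Proof:* Put $\eta=\epsilon/2$ and $B=\lceil\eta^{-(d-1)/4}\rceil$. Let $\mathcal T$ be the set of $y\in\mathcal C^*$ of height $1$ and depth $0$. These are the affine functions with value $1$ at the origin and minimum $0$ on $P$. We call them *rows*. Every element of $\mathcal C^*$ is a nonnegative combination of a row and the constant $1$. We include that constant among the $g_k$, so it suffices to prove (b) for rows.

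*Step 1: Cluster the columns.* Apply Algorithm 1 in $\mathcal C$ to the points $(1-\eta)p$, where $p$ ranges over the extreme points of $P$. These points have height $1$ and depth $\eta$. Let $X$ be the set of centers.

Each row $y$ vanishes at some extreme point $p$, so it takes the value $\eta$ at $(1-\eta)p$. By Lemma 1, it takes a value at most $2\eta=\epsilon$ at the corresponding center. Thus any linear functional with maximum $1$ on $P$ has maximum at least $1-\epsilon$ on $X$. This proves (a).

*Step 2: Choose a scale for each row.* For $y\in\mathcal T$, let $\delta(y)$ be the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ such that
$$
|\{x\in X:y(x)\le67\delta\}|\le B.\tag{6}
$$
By (1), $y\ge\eta$ on $X$. Hence $\delta(y)$ exists and is at least $\eta/134$. The number of scales that occur is $\lesssim\log(1/\epsilon)$.

*Step 3: Cluster the rows.* For each scale $\delta$, apply Algorithm 1 in $\mathcal C^*$ to
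$$
\{y+\delta e:\ y\in\mathcal T,\ \delta(y)=\delta\},
$$
and let $Y_\delta$ be the set of centers. Its points have height $1+\delta$ and depth $\delta$.

Lemma 3 gives $|Y_1|\lesssim1$. Now let $\delta<1$ and $c=y+\delta e\in Y_\delta$. Since (6) fails for $2\delta$, more than $B$ points $x\in X$ satisfy $c(x)\le135\delta$. Lemma 4 gives
$$
B\,|Y_\delta|\lesssim\eta^{-(d-1)/2}\le B^2 .
$$
The total number $A$ of row clusters therefore satisfies
$$
A\lesssim B\log(1/\epsilon).\tag{7}
$$

*Step 4: Factorize each row cluster with signs.* Fix a cluster with scale $\delta$ and center $c$. Apply Lemma 1 and subtract $\delta e$. This gives at most $9^r$ affine functions $z_l$ such that every row of the cluster is a convex combination $y=\sum_l\theta_lz_l$, and
$$
\tfrac14c(x)-\delta\le z_l(x)\le\tfrac94c(x)-\delta\qquad(x\in X).
$$
Define
$$
T_c=\{x\in X:c(x)<4\delta\},\qquad S_c=\{x\in X:c(x)\le68\delta\}.
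$$
Then $T_c\subseteq S_c$, and $|S_c|\le B$ by (6) applied to the row $c-\delta e$. Moreover,
$$
z_l\le8\delta\ \text{ on }T_c,\qquad z_l\ge0\ \text{ on }X\setminus T_c,\qquad z_l\ge16\delta\ \text{ on }X\setminus S_c.\tag{8}
$$

*Step 5: Remove the negative entries.* Apply Lemma 5 once, to the sets $S_c$ of all $A$ clusters. For a cluster with center $c$, define a linear operator on functions $z:X\to\mathbb R$ by
$$
I_cz=\sum_{x\in T_c}z(x)\,\phi_{c,x}.
$$
By (4) and (8), the function $z_l-I_cz_l$ is nonnegative:

- on $T_c$ it is zero;
- on $S_c\setminus T_c$ it equals $z_l$, which is nonnegative there;
- on $X\setminus S_c$ it is at least $16\delta-2\cdot8\delta=0$.

By linearity, every row $y$ of the cluster satisfies
$$
y=\sum_{x\in T_c}y(x)\,\phi_{c,x}+\sum_l\theta_l\,(z_l-I_cz_l)\qquad\text{on }X.\tag{9}
$$
All coefficients in (9) are nonnegative, because $y\ge0$ on $P$.

Let the $g_k$ consist of the constant $1$, the pool functions, and the functions $z_l-I_cz_l$ from all clusters. Then (b) holds, and
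$$
K\le1+4B\lceil8\log(2AB)\rceil+9^rA .
$$
Together with (7), this gives (5).

Finally, let
$$
Q=\Big\{\sum_{x\in X}\lambda_xx:\ \lambda\in\mathbb R^X,\ \sum_x\lambda_x=1,\ \sum_x\lambda_xg_k(x)\ge0\text{ for all }k\in[K]\Big\}.
$$
This description uses $K$ inequalities, since the $\lambda_x$ may have either sign. The set $Q$ is convex and contains $X$, so it contains $(1-\epsilon)P$. By (b), every affine function that is nonnegative on $P$ is nonnegative on $Q$. Hence $Q\subseteq P$. ∎

**Theorem 7.** *Let $\mathbf V\in\mathbb R_+^{F\times N}$ have rank $r$, and let $K\ge2$. There are $\mathbf W\in\mathbb R_+^{F\times K}$ and $\mathbf H\in\mathbb R_+^{K\times N}$ with $\operatorname{rank}(\mathbf{WH})\le r$ and*
$$
\|v_j-\mathbf W\mathbf H(:,j)\|\lesssim\Big(\frac{\log K}{K}\Big)^{4/(r-2)}\|v_j\|\qquad\text{for all }j\in[N].
$$
*Each of $\mathcal R_{\rm F}(r,K)$, $\mathcal R^\circ_{\rm F}(r,K)$ and $\mathcal R_*(r,K)$ is $\lesssim(\log K/K)^{4/(r-2)}$.*

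*Proof:* We may discard zero columns. As in [1, Section III], we first enclose the columns in a single circular cone. Let $\hat v_j=v_j/\|v_j\|$, and let $z=\sum_j\theta_j\hat v_j$ be the point of least norm in their convex hull. All inner products $\langle\hat v_i,\hat v_j\rangle$ lie in $[0,1]$, so
$$
\|z\|^2\ge\sum_{i,j}\theta_i\theta_j\langle\hat v_i,\hat v_j\rangle^2=\Big\|\sum_j\theta_j\hat v_j\hat v_j^T\Big\|_{\rm F}^2\ge\frac1r .
$$
The last step holds because the matrix is positive semidefinite, with trace $1$ and rank at most $r$. With $u=z/\|z\|$, the minimality of $z$ gives $u^T\hat v_j\ge\|z\|\ge r^{-1/2}$.

Let $p_j=v_j/(u^Tv_j)$ and $P=\operatorname{conv}\{p_j\}$. This polytope has dimension $d$, and its points have norm at most $\sqrt r$. Choose $\bar p\in P$ so that $P$ is centered when $\bar p$ is taken as the origin of its affine hull. Apply Theorem 6 with a parameter $\epsilon\le1/2$.

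Each of the $F$ coordinate functions is nonnegative on $P$. By (b), there is $\mathbf W\ge0$ such that $x=\mathbf Wg(x)$ for all $x\in X\subset\mathbb R^F$, where $g(x)$ is the vector of the values $g_k(x)$. By (a), we can write
$$
(1-\epsilon)p_j+\epsilon\bar p=\sum_{x\in X}\lambda_{xj}\,x,\qquad\lambda_{xj}\ge0 .
$$
Set
$$
\mathbf H(:,j)=\frac{u^Tv_j}{1-\epsilon}\sum_{x\in X}\lambda_{xj}\,g(x).\tag{10}
$$
Then $\mathbf H\ge0$ and
$$
\mathbf{WH}=\mathbf V+\frac{\epsilon}{1-\epsilon}\,\bar p\,u^T\mathbf V.\tag{11}
$$
This matrix has rank at most $r$, and its $j$-th column differs from $v_j$ by at most $2\sqrt r\,\epsilon\|v_j\|$. The error matrix has rank one, so
$$
\|\mathbf V-\mathbf{WH}\|_*=\|\mathbf V-\mathbf{WH}\|_{\rm F}\le2\sqrt r\,\epsilon\|\mathbf V\|_{\rm F}\le2\sqrt r\,\epsilon\|\mathbf V\|_* .\tag{12}
$$

Let $c_0\ge1$ be a valid constant in (5), and choose $\epsilon=(4c_0\log K/K)^{4/(r-2)}$. If $\epsilon>1/2$, the zero factorization already satisfies the theorem. Otherwise $\log(1/\epsilon)\le4\log K$, so Theorem 6 uses at most $K$ functions. We pad with zero factors if necessary. ∎

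> **Algorithm 2: Clustering and hashing NMF**
>
> **Input:** A nonnegative matrix $\mathbf V$ of rank $r$, and $\epsilon\in(0,1/2]$.
> **Output:** Nonnegative $\mathbf W,\mathbf H$ satisfying (11), with inner dimension bounded by (5).
>
> 1. Compute $u$, $P$ and $\bar p$, and cluster the shrunken vertices of $P$ by Algorithm 1.
> 2. Write each of the $F$ coordinate functions as a nonnegative combination of a row in $\mathcal T$ and the constant $1$.
> 3. Assign scales to these rows by (6), and cluster each scale by Algorithm 1.
> 4. Draw the random colorings of Appendix B until they satisfy the required isolation property.
> 5. Read $\mathbf W$ from (9) and $\mathbf H$ from (10).

**Remark 1.** Algorithm 2 clusters at most $N$ columns and $F$ rows. Its geometric steps are computations with polytopes in dimension at most $r$. For fixed $r$, it therefore uses an expected number of real arithmetic operations, including square roots, that is polynomial in $F$, $N$ and $1/\epsilon$. The constants grow rapidly with $r$, and we make no claim about practical performance.

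## IV. Minimax Lower Bounds

We now show that the exponent in Theorem 7 is optimal for $\mathcal R_*$ and $\mathcal R^\circ_{\rm F}$.

**Theorem 8.** *For every $K\ge2$ there is a nonnegative matrix $\mathbf V$ of rank $r$ such that all $\mathbf W,\mathbf H\ge0$ of inner dimension $K$ satisfy*
$$
\frac{\|\mathbf V-\mathbf{WH}\|_*}{\|\mathbf V\|_*}\gtrsim\big(K\sqrt{\log K}\big)^{-4/(r-2)},\qquad
\frac{\|\mathbf V-\mathbf{WH}\|_{\rm F}}{\|\mathbf V\|_{\rm F}}\gtrsim\frac{\big(K\sqrt{\log K}\big)^{-4/(r-2)}}{\sqrt{r+\operatorname{rank}(\mathbf{WH})}} .\tag{13}
$$
*Hence, for fixed $r$, both $\mathcal R_*(r,K)$ and $\mathcal R^\circ_{\rm F}(r,K)$ equal $K^{-4/(r-2)+o(1)}$.*

*Proof:* Let $m=r-2$ and $q=\lceil(c_1K^2\log K)^{1/m}\rceil$, where $c_1$ is a large constant depending on $r$. In particular, $q\ge4$. Put
$$
\Gamma=[q]^m,\qquad n=q^m,\qquad U=3mq^2,\qquad L=2K+2r .
$$
For $\xi\in\{0,1\}^\Gamma$, define an $n\times n$ matrix by
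$$
\mathbf V_\xi(y,x)=\|x-y\|^2+\xi(x)-\xi(y)=\langle\alpha_y,\beta_x\rangle,\tag{14}
$$
where $\alpha_y=(\|y\|^2-\xi(y),-2y,1)$ and $\beta_x=(1,x,\|x\|^2+\xi(x))$.

The entries of $\mathbf V_\xi$ lie in $[0,mq^2+1]$. Its rank is exactly $r$, because neither of the functions $\|x\|^2\pm\xi(x)$ is affine on $\Gamma$. Indeed, two consecutive second differences of either function along a grid line cannot both vanish.

We claim that for some $\xi$,
$$
\|\mathbf V_\xi-\mathbf{WH}\|_*>n/32\quad\text{for all }\mathbf W,\mathbf H\ge0\text{ of inner dimension }K.\tag{15}
$$
Suppose not. We will encode each $\xi$ by a short list from which most of its entries can be recovered.

*Step 1: Find many good indices.* Fix $\xi$ and a factorization whose error $\mathbf E=\mathbf{WH}-\mathbf V_\xi$ satisfies $\|\mathbf E\|_*\le n/32$. The singular value decomposition gives vectors $a_y,b_x\in\mathbb R^{K+r}$ with
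$$
\mathbf E(y,x)=\langle a_y,b_x\rangle,\qquad\sum_y\|a_y\|^2=\sum_x\|b_x\|^2\le n/32 .
$$
Call $x\in\Gamma$ *good* if $\|a_x\|\le\frac12$ and $\|b_x\|\le\frac12$. At most $n/4$ indices are not good.

Rescale the factors so that each column of $\mathbf W$ has maximum $1$ on the good rows. If a column vanishes on all good rows, set the corresponding row of $\mathbf H$ to zero instead. The good rows of $\mathbf{WH}$ are unchanged. For good $x$ and $y$ we have $(\mathbf{WH})(y,x)\le mq^2+\frac54\le U$. Hence $\mathbf H(:,x)\in[0,U]^K$ for every good $x$.

For good $y$, let $\rho_y=(\mathbf W(y,:),-\alpha_y,-a_y)\in[-U,U]^L$. The definition of $\mathbf E$ gives
$$
\big\langle\rho_y,(\mathbf H(:,x),\beta_x,b_x)\big\rangle=0\qquad\text{for all }x\in\Gamma.\tag{16}
$$

*Step 2: Encode.* Among the vectors $\rho_y$ with $y$ good, choose a basis of their span whose parallelepiped has maximum volume. By Cramer's rule, every such $\rho_y$ is a combination of these at most $L$ vectors with coefficients in $[-1,1]$.

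Round each coordinate of the basis vectors to a nearest multiple of $1/(8L^2U)$. Pad the resulting list to length $L$ with zero vectors. There are at most $(17L^2U^2)^{L^2}$ possible lists.

*Step 3: Decode.* Given a list, set $\hat\xi(x)=0$ if there are $h\in[0,U]^K$ and $b\in\mathbb R^{K+r}$ with $\|b\|\le\frac12$ such that
$$
\tau=\big(h,(1,x,\|x\|^2),b\big)
$$
satisfies $|\langle\tilde\rho,\tau\rangle|\le1/(8L)$ for every $\tilde\rho$ in the list. Otherwise set $\hat\xi(x)=1$. Any such $\tau$ lies in $[-U,U]^L$, so rounding changes its inner product with a basis vector by at most $1/(8L)$.

Let $x$ be good. If $\xi(x)=0$, then (16) shows that $h=\mathbf H(:,x)$ and $b=b_x$ pass the test. Thus $\hat\xi(x)=0$.

Suppose instead that $\xi(x)=1$ and some $\tau$ passes the test. Its inner product with each unrounded basis vector has absolute value at most $1/(4L)$. Hence $|\langle\rho_x,\tau\rangle|\le\frac14$. But $\langle\alpha_x,(1,x,\|x\|^2)\rangle=-1$, so nonnegativity gives
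$$
\langle\rho_x,\tau\rangle=\mathbf W(x,:)h+1-\langle a_x,b\rangle\ge\tfrac34 ,
$$
a contradiction. Therefore $\hat\xi$ agrees with $\xi$ at every good index.

*Step 4: Count.* A Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^{0.82n}$ points. We have shown that
$$
2^n\le(17L^2U^2)^{L^2}\,2^{0.82n}.
$$
This implies $n\lesssim K^2(\log K+\log c_1)$. For sufficiently large $c_1$, it contradicts $n\ge c_1K^2\log K$. This proves (15).

Finally, we have $\|\mathbf V_\xi\|_{\rm F}\le nU$ and $\|\mathbf V_\xi\|_*\le\sqrt r\,nU$, where $U\lesssim(K^2\log K)^{2/m}$. Also, $\|\mathbf E\|_*\le\sqrt{r+\operatorname{rank}(\mathbf{WH})}\,\|\mathbf E\|_{\rm F}$. These inequalities and (15) give (13). The last assertion follows by combining (13) with Theorem 7. ∎

**Corollary 9.** *For every $d\ge2$ and all sufficiently small $\epsilon>0$, there is a centered polytope $P\subset\mathbb R^d$ such that every polytope $Q$ with $(1-\epsilon)P\subseteq Q\subseteq P$ satisfies*
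$$
\operatorname{xc}(Q)\gtrsim\epsilon^{-(d-1)/4}\big/\sqrt{\log(1/\epsilon)} .
$$

*Proof:* Choose the largest $K$ for which the first lower bound in (13), including its constant, exceeds $2\sqrt r\,\epsilon$. This $K$ has the order stated in the corollary. Take $\mathbf V$ from Theorem 8 and construct $P$ from it as in the proof of Theorem 7.

Suppose $Q$ is the image of a polyhedron defined by at most $K-1$ inequalities. Each coordinate function is nonnegative on $Q$. By the affine form of Farkas' lemma, its pullback to the polyhedron is a nonnegative combination of the slacks of these inequalities and the constant $1$.

Evaluate these identities at preimages of the points $(1-\epsilon)p_j+\epsilon\bar p$, and rescale the columns as in (10). This gives a nonnegative factorization of the right-hand side of (11) with inner dimension $K$. Its error satisfies (12), which contradicts (13). ∎

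## V. Determining $K$ for an Exact Factorization

If the entries of $\mathbf V$ stay away from zero, the rank-one error in (11) can be removed in advance. We say that a positive matrix with unit column sums has *dynamic range at most $\kappa$* if any two entries in the same row differ by a factor of at most $\kappa$.

**Theorem 10.** *Every such matrix of rank $r$ and dynamic range at most $\kappa$, where $\kappa\ge2$, satisfies*
$$
\operatorname{rank}_+(\mathbf V)\lesssim\kappa^{(r-2)/4}\log\kappa .
$$
*For all sufficiently large $\kappa$, some such matrix satisfies $\operatorname{rank}_+(\mathbf V)\gtrsim\kappa^{(r-2)/4}/\sqrt{\log\kappa}$.*

*Proof:* Choose $\bar p$ so that the convex hull of the columns is centered at $\bar p$, and put $\epsilon=1/\kappa$. The points $p_j=(v_j-\epsilon\bar p)/(1-\epsilon)$ are nonnegative, because $\bar p\le\kappa v_j$ entrywise. Their convex hull $P$ is also centered at $\bar p$.

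Apply Theorem 6 to $P$. By (a), every column $v_j=(1-\epsilon)p_j+\epsilon\bar p$ lies in $\operatorname{conv}X$. By (b), the matrix whose columns are the points of $X$ has nonnegative rank $\lesssim\kappa^{(r-2)/4}\log\kappa$. The same bound therefore holds for $\mathbf V$.

For the lower bound, take $\xi$ satisfying (15) and add $1/32$ to every entry of $\mathbf V_\xi$. The rank remains $r$. The perturbation has nuclear norm $n/32$, so the new matrix has nonnegative rank greater than $K$.

Its entries lie in $[1/32,U]$. Its column averages are at most $U$ and at least $(q^2-1)/12-1\ge q^2/64$. After the columns are normalized, its dynamic range is thus $\lesssim q^2\lesssim(K^2\log K)^{2/(r-2)}$. Choosing the largest $K$ for which this bound is at most $\kappa$ completes the proof. ∎

## VI. Conclusion and Future Work

### A. Summary of Contributions

Rank alone guarantees an NMF relative error of order $K^{-4/(r-2)}$, up to logarithmic factors. This is the minimax rate in the nuclear norm, and in the Frobenius norm when the product has rank at most $r$. The same construction shows that the worst-case size of an $\epsilon$-accurate linear lift of a convex body in $\mathbb R^d$ is $\epsilon^{-(d-1)/4+o(1)}$.

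### B. Future Work and Open Problems

1. The exponent of $\mathcal R_{\rm F}(r,K)$ remains open. By (13), any polynomial improvement on Theorem 7 requires $\operatorname{rank}(\mathbf{WH})$ to grow polynomially with $K$.
2. Theorem 6 and Corollary 9 differ by a factor of order $\log^{3/2}(1/\epsilon)$. We do not know whether any logarithmic factor is necessary.
3. Our results treat $r$ as fixed. Bounds with good dependence on $r$ would be needed to make Algorithm 2 useful as an initializer for iterative NMF methods.

## Appendix A: Proof of Lemma 2

For $z\in\mathbb C$, let
$$
\Phi(z)=\iint f(x)g(y)\exp(-z\langle x,y\rangle)\,dx\,dy .
$$
This function is entire because the supports are compact. Since $\langle x,y\rangle\ge0$ on $\mathcal C\times\mathcal C^*$, it is bounded on the half-plane $\operatorname{Re}z\ge0$. For real $t\ne0$, the Cauchy–Schwarz inequality and Plancherel's theorem give
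$$
|\Phi(it)|\le(2\pi/|t|)^{r/2}\|f\|_2\|g\|_2 .
$$

Consider $z^{r/2}\Phi(z)$, with the principal branch of the power. It is holomorphic on the open right half-plane, continuous on its closure, and of polynomial growth there. On the imaginary axis its modulus is at most $(2\pi)^{r/2}\|f\|_2\|g\|_2$. By the Phragmén–Lindelöf principle, this bound holds throughout the half-plane. Taking $z=1/s$ proves the lemma. ∎

## Appendix B: Proof of Lemma 5

Let $k=\lceil8\log(2AB)\rceil$. Draw $k$ independent colorings of $X$, each assigning one of $4B$ colors to every point uniformly and independently. The pool consists of the indicators of the $4Bk$ color classes.

A coloring *isolates* $x$ in $S_a$ if no other point of $S_a$ has the color of $x$. For $x\in S_a$, this happens with probability at least $3/4$. By Hoeffding's inequality, the probability that fewer than $k/2$ colorings isolate $x$ in $S_a$ is at most $\exp(-k/8)\le1/(2AB)$. Thus, with probability at least $1/2$, every $x\in S_a$ is isolated by at least $k/2$ colorings, for every $a$. Fix such an outcome.

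Define $\phi_{a,x}$ as the average, over the colorings that isolate $x$ in $S_a$, of the indicator of the color class of $x$. The first property in (4) is immediate.

For the second, fix $x'\in X$. In each coloring, at most one isolated point of $S_a$ has the color of $x'$. Each coloring therefore contributes at most $2/k$ to $\sum_{x\in S_a}\phi_{a,x}(x')$, and the sum is at most $2$. ∎

## References

[1] Z. Liu and V. Y. F. Tan. Rank-one NMF-based initialization for NMF and relative error bounds under a geometric assumption. *IEEE Trans. Signal Process.*, 65, 2017. arXiv:1612.08549.

[2] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 20, 2009.

[3] A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

[4] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *Proc. STOC*, 2012.

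[5] H. Fawzi and P. A. Parrilo. Lower bounds on nonnegative rank via nonnegative nuclear norms. arXiv:1210.6970.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[7] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16, 1975.

[8] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43, 1991.

[9] N. Gillis and F. Glineur. On the geometric interpretation of the nonnegative rank. arXiv:1009.0880.

[10] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.

[11] Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.

[12] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.*, 375, 2022.

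[13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 142, 2013.

[14] S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 48, 2012.

[15] S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 58, 2017.

[16] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 10, 1964.

[17] G. H. Hardy. The constants of certain inequalities. *J. London Math. Soc.*, 8, 1933.

[18] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[19] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 8, 1957.
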